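\documentclass[11pt,envcountsame,envcountsect]{llncs}
\usepackage[a4paper,margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LP}{\mathcal{L}_\Phi}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\Self}{\mathtt{Self}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\st}{\triangleright}
\newcommand{\der}{\Rightarrow^*}

\title{A Van Benthem--Rosen Dichotomy\\ for Regular Inverse-Free RBoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study when the van Benthem--Rosen theorem survives role axioms. The RBoxes considered are regular and contain no inverse roles. The logics are $\ALC$ and its extensions with nominals and/or the universal role. We prove that, over the finite models of such an RBox, all bisimulation-invariant first-order sentences are equivalent to Boolean combinations of concept assertions if and only if the RBox makes no non-empty chain of roles transitive. This condition can be read off the axioms in linear time. When it fails, adding the role constructors of PDL does not restore the theorem. For inverse-free role hierarchies of OWL~2, the condition is the absence of transitivity axioms. Examples show that the dichotomy does not extend to number restrictions or to local reflexivity of arbitrary roles. The case of inverse roles remains open.
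\end{abstract}

\section{Introduction}

A knowledge base in a description logic (DL) constrains concepts by a TBox and roles by an RBox. Typical role axioms are $\mathit{partOf}\circ\mathit{partOf}\sqsubseteq\mathit{partOf}$, which makes a role transitive, and $\mathit{locatedIn}\circ\mathit{partOf}\sqsubseteq\mathit{locatedIn}$, which propagates one role along another. Both are available in $\mathcal{SROIQ}$~\cite{HKS}, the logic behind OWL~2.

The expressive power of concepts is measured by bisimulation. Van Benthem~\cite{vB} proved that a first-order property is invariant for bisimulation iff it is definable in modal logic, that is, in $\ALC$. Rosen~\cite{Rosen} proved the same for finite structures. Van Benthem's compactness argument works relative to any first-order theory, hence relative to any RBox. Rosen's theorem has no such general relativization.

Divroodi and Nguyen~\cite{DN} studied how bisimulations interact with RBoxes and applied them to minimization and concept learning, where interpretations are finite. They proved that concept assertions are invariant. We ask for the converse in that setting. \emph{For which RBoxes do concept assertions express every first-order property that is invariant over the finite models of the RBox?} The closest earlier results are the following.
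\begin{itemize}
\item Otto~\cite{Otto} extended Rosen's theorem to the universal role and to inverse roles.
\item Dawar and Otto~\cite{DO} treated several individual classes of frames. The theorem holds over finite equivalence frames. It fails over finite transitive frames, where extra operators that detect cycles are needed.
\item Lutz, Piro and Wolter~\cite{LPW} characterized TBoxes, over arbitrary interpretations and without role axioms.
\item Colcombet, Doumane and Kuperberg~\cite{CDK} proved that bisimulation-invariant monadic second-order logic is the $\mu$-calculus on finite graphs. For regular RBoxes this gives definitions with fixed points, but does not tell when these can be avoided.
\item Van Benthem, ten Cate and Yang~\cite{BCY} examine which other modal preservation theorems transfer to the finite.
\end{itemize}
We know of no earlier classification of RBoxes in this respect, nor of an answer even for the single axiom $r\circ s\sqsubseteq r$.

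We answer the question for all regular RBoxes without inverse roles, which correspond to the regular grammar logics without converse~\cite{DdN}. The logic may have nominals and the universal role. Theorem~\ref{thm:main} states that the van Benthem--Rosen theorem holds iff the RBox makes no non-empty chain of roles transitive. Its proof has two main parts.
\begin{itemize}
\item If a regular inverse-free RBox has no transitive chain, then all of its recursion is linear (Theorem~\ref{thm:chain}).
\item If all of its recursion is linear, then invariant sentences are definable (Theorems~\ref{thm:graphs} and~\ref{thm:names}).
\end{itemize}
The usual method for results of the second kind replaces two modally equivalent structures by bisimilar ones that are first-order equivalent. Here such replacements need not exist (Example~\ref{ex:upgrade}). We use invariance and first-order definability in alternation instead.

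Section~\ref{sec:prelim} fixes notation and states the main theorem. Section~\ref{sec:filt} provides filtrations that respect bisimilarity. Sections~\ref{sec:neg} and~\ref{sec:pos} prove the two sides of the dichotomy. Section~\ref{sec:apps} gives applications and limiting examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Description Logics and Bisimulations}

We use the notation of~\cite{DN}. The sets $\Sigma_C$, $\Sigma_R$, $\Sigma_I$ of concept, role and individual names are finite. $\ALC_\Phi$ is $\ALC$ with the features in $\Phi$, where $O$ stands for nominals and $U$ for the universal role. $\LP$ extends $\ALC_\Phi$ with the role constructors $\varepsilon$, $\circ$, $\sqcup$, ${}^*$ and $C?$ of PDL. Except in Section~\ref{sec:limits}, $\Phi\subseteq\{O,U\}$.

\begin{definition}[Bisimulation]\em
A \emph{bisimulation} between $\I$ and $\I'$ is a relation $Z\subseteq\Delta^\I\times\Delta^{\I'}$ such that, whenever $Z(x,x')$ holds, $x$ and $x'$ belong to the same concept names and, for all $r\in\Sigma_R$, every $r$-successor of one is related to an $r$-successor of the other. It is \emph{global} if every element of either domain is related to some element of the other. It is an \emph{$\LP$-bisimulation} if
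\begin{itemize}
\item it relates $a^\I$ to $a^{\I'}$ for all $a\in\Sigma_I$,
\item when $O\in\Phi$, it relates $a^\I$ and $a^{\I'}$ to nothing else,
\item when $U\in\Phi$, it is global.
\end{itemize}
If only the concept names in $\Sigma_0$ are compared, we speak of \emph{$\Sigma_0$-bisimilarity}.
\end{definition}

A \emph{graph} is a finite interpretation without individual names. Disjoint union is denoted by $\uplus$. A \emph{homomorphism} is a map that preserves the edges of every role. We write $x\equiv_n y$ if $x$ and $y$ satisfy the same $\ALC$ concepts of depth at most $n$. We write $\I\equiv_n\I'$ if every element of one interpretation is $\equiv_n$-equivalent to an element of the other. Both relations have finitely many classes. These are defined by $\ALC$ concepts and by $\ALC_U$ concepts, respectively.

\subsection{RBoxes}

An \emph{RBox} $\R$ is a finite set of axioms $w\sqsubseteq r$ with $w\in\Sigma_R^*$ and $r\in\Sigma_R$, where a word denotes the composition of its letters. Thus all RBoxes in this paper are inverse-free. We read $\R$ as a grammar: $urv\Rightarrow uwv$ if $(w\sqsubseteq r)\in\R$. Let $L_r=\{w\mid r\der w\}$. The RBox is \emph{regular} if every $L_r$ is regular. In that case we fix a morphism $h$ from $\Sigma_R^*$ to a finite monoid $M$ that recognizes all $L_r$.

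The \emph{closure} $\cl(\I)$ has an $r$-edge wherever $\I$ has a path labelled by a word of $L_r$. It is the least extension of the roles of $\I$ that validates $\R$. Since bisimulations match paths, a bisimulation between $\I$ and $\I'$ is also one between $\cl(\I)$ and $\cl(\I')$.

\begin{definition}[Expansive RBox, Transitive Chain]\em
A role name $r$ \emph{depends} on $s$ if $s$ occurs in a word of $L_r$. The classes of mutual dependence are called \emph{components}. $\R$ is \emph{expansive} if it has an axiom $w\sqsubseteq r$ in which at least two positions of $w$ carry letters from the component of $r$. A \emph{transitive chain} is a non-empty word $\pi$ with $\pi\der\pi\pi$.
\end{definition}

The term ``expansive'' comes from formal language theory~\cite{GS}. Note that $\pi\der\pi\pi$ iff $\pi$ is transitive in every model of $\R$; for ``if'', consider the closure of a path labelled $\pi\pi$.

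\begin{theorem}\label{thm:main}
Let $\R$ be a regular inverse-free RBox and let $\Phi\subseteq\{O,U\}$. The following are equivalent.
\begin{enumerate}
\item For all $\Sigma_C$ and all $\Sigma_I\neq\emptyset$, every first-order sentence that is invariant for $\LP$-bisimulation over the finite models of $\R$ is equivalent over them to a Boolean combination of assertions $C(a)$ with $C$ in $\ALC_\Phi$.
\item The same holds with $C$ in $\LP$.
\item $\R$ has no transitive chain.
\item $\R$ is not expansive.
\end{enumerate}
\end{theorem}

The implication $(1)\Rightarrow(2)$ is trivial. The implications $(2)\Rightarrow(3)$, $(3)\Rightarrow(4)$ and $(4)\Rightarrow(1)$ are Theorems~\ref{thm:fail}, \ref{thm:chain} and~\ref{thm:names}. With $\Phi=\emptyset$ and a single individual name, (1) is the familiar statement about formulas with one free variable.

\subsection{Tools from Model Theory}

We use four standard results.
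\begin{description}
\item[Filtration \cite{FL}.] For every finite set $\Gamma$ of PDL concepts there is a finite set $\mathrm{FL}(\Gamma)\supseteq\Gamma$ with the following property. Let an equivalence relation identify only elements that agree on $\mathrm{FL}(\Gamma)$, and give the quotient the images of the edges. Then every element agrees with its class on $\Gamma$.
\item[Saturation \cite{BRV}.] Ultraproducts modulo a non-principal ultrafilter on $\mathbb N$ are $\omega$-saturated. In an $\omega$-saturated interpretation, elements that satisfy the same $\ALC$ concepts are bisimilar.
\item[Composition \cite{Mak}.] The first-order theory of a disjoint union up to quantifier rank $q$ is determined by the corresponding theories of the summands, which may carry constants and unary predicates. The same holds for monadic second-order logic (MSO). Both statements remain true if relations defined without quantifiers are added to the union.
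\item[Hanf locality \cite{FSV,Libkin}.] For every first-order sentence there is $d$ such that two finite structures agree on the sentence whenever some bijection between them preserves the isomorphism types of neighbourhoods of radius $d$.
\end{description}

\section{Bisimulations and Filtrations}\label{sec:filt}

In this section $\R$ is any regular RBox. The first lemma uses the sets of types realized in a bisimilarity class, a device known from work on interpolants~\cite{AJMOW}.

\begin{lemma}\label{lem:filt}
Let $\Sigma_0\subseteq\Sigma_C$ and let $\Gamma\supseteq\Sigma_C$ be a finite set of $\mathcal L_U$ concepts. Every model $\I$ of $\R$ has a surjective homomorphism $f$ onto a finite model $K$ of $\R$ such that:
\begin{enumerate}
\item $x$ and $f(x)$ agree on $\Gamma$;
\item $\Sigma_0$-bisimilar elements have $\Sigma_0$-bisimilar images;
\item the size of $K$ is bounded in terms of $\R$ and $\Gamma$.
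\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $C'$ from $C$ by replacing every $r\in\Sigma_R$ by a regular expression for $L_r$. In any interpretation, $C'$ has the extension that $C$ has in the closure. Let $\mathit{tp}(x)$ be the set of concepts of $\mathrm{FL}(\{C'\mid C\in\Gamma\})$ satisfied by $x$, where $U$ is treated as an atomic role. Put
\[ m(x)=\{\mathit{tp}(y)\mid y\text{ is $\Sigma_0$-bisimilar to }x\},\qquad f(x)=(\mathit{tp}(x),m(x)). \]
Let $G$ be the quotient of $\I$ by $f$ and let $K=\cl(G)$. The first assertion follows by filtration, and the third is clear.

For the second, we show that having equal second components is a $\Sigma_0$-bisimulation on $G$, and hence on $K$. Consider $f(x)$ and an element $(p,m(x))$ of $G$. Then $p\in m(x)$, so $(p,m(x))=f(x')$ for some $x'$ that is $\Sigma_0$-bisimilar to $x$. Thus the two elements agree on $\Sigma_0$. Every $r$-successor $y$ of $x$ is $\Sigma_0$-bisimilar to an $r$-successor $y'$ of $x'$, and $m(y)=m(y')$. As every edge of $G$ is the image of an edge of $\I$, this suffices.\qed
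\end{proof}

\begin{lemma}\label{lem:limit}
Let $\Sigma_0\subseteq\Sigma_C$ and let $\mathcal P$ be a finite set of pairs of Boolean combinations of concept names. For each $N\in\mathbb N$ let $\I_N$ be a model of $\R$ in which, for all $(S,S')\in\mathcal P$, every element of $S$ is $\equiv_N$-equivalent over $\Sigma_0$ to an element of $S'$. Then for every $n$ there are $N$ and a finite model $K\equiv_n\I_N$ of $\R$ in which, for all $(S,S')\in\mathcal P$, every element of $S$ is $\Sigma_0$-bisimilar to an element of $S'$.

Moreover, for Boolean combinations $S,S'$ of concept names, each statement ``$S$ is a singleton'' or ``$S\times S'\subseteq r$'' that holds in all $\I_N$ holds in $K$.
\end{lemma}

\begin{proof}
Let $\I$ be a non-principal ultraproduct of the $\I_N$. It is a model of $\R$, and $\I\equiv_n\I_N$ for some $N$. For each fixed depth the hypothesis is first-order, so it holds in $\I$ for all depths. By saturation, every element of $S$ is $\Sigma_0$-bisimilar to an element of $S'$. Apply Lemma~\ref{lem:filt} with the concepts of depth at most $n$. The additional statements pass to the ultraproduct and to its image.\qed
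\end{proof}

\begin{example}\label{ex:upgrade}
The RBox $\{s\sqsubseteq r,\ rs\sqsubseteq r\}$ is regular and not expansive. Given $n$, let $\I$ be the closure of a very long $s$-path. Lemma~\ref{lem:filt} yields a model $K\equiv_n\I$ with an $s$-cycle. Every finite model globally bisimilar to $K$ has an $s$-cycle, and so satisfies $\exists x\,r(x,x)$. No model globally bisimilar to $\I$ does. Hence modal equivalence cannot be upgraded to first-order equivalence by passing to bisimilar finite models, as is done in~\cite{Rosen,Otto,DO}.
\end{example}

\section{Expansive RBoxes}\label{sec:neg}

Let $\R$ be regular and expansive. Fix an axiom $w\sqsubseteq r$ in which $w$ has two letters from the component $T$ of $r$. Call a word a \emph{factor} if it occurs inside a word of $L_r$. Factors are closed under $\Rightarrow$, and every letter of $T$ derives a word containing any given factor. Because of the fixed axiom, any two factors $z,z'$ can be \emph{joined}: $zjz'$ is a factor for some word $j$.

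\begin{lemma}\label{lem:left}
There are $t_1,t_2\in T$ and words $x,y$, each containing a letter of $T$, with $t_1\der t_1y$ and $t_2\der xt_2$.
\end{lemma}

\begin{proof}
By symmetry we only construct $t_1$. Let $[z]$ be the vector of letter counts of $z$. A \emph{pump at $s$} is a derivation $s\der xsy$ in which the letter $s$ is a factor. Its \emph{sides} are $x$ and $y$, and its \emph{vector} is $[xy]$. As in Parikh's theorem~\cite{Parikh}, every parse tree is reduced to bounded size by cutting out pumps of bounded size. Let $\mathcal C$ be the real cone generated by the vectors of these finitely many pumps. The vectors of the words of $L_r$ lie within bounded distance of $\mathcal C$.

Suppose all powers of $z$ are factors. By regularity there are words $u,v$ and $d\geq1$ with $uz^{dk}v\in L_r$ for all $k$. Since $\mathcal C$ is closed, $[z]\in\mathcal C$. This applies to both sides of any pump. Consequently, if the vector of a pump lies in a face of $\mathcal C$, then so do the vectors of its sides.

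Call a face $\mathcal D$ of $\mathcal C$ and a non-empty set $T'\subseteq T$ a \emph{good pair} if
\begin{itemize}
\item every $t\in T'$ has a positive coordinate in some vector of $\mathcal D$, and
\item every pump with vector in $\mathcal D$ and with a letter of $T'$ in a side is a pump at a letter of $T'$.
\end{itemize}
The pair $(\mathcal C,T)$ is good. Choose a good pair $(\mathcal D,T')$ with $T'$ minimal. Among the non-negative vectors $(\lambda_t)_{t\in T'}$ that satisfy
\[ \textstyle\sum_{t\in T'}\lambda_tv_t\ \leq\ \sum_{s\in\Sigma_R}v_s\qquad\text{for all }v\in\mathcal D, \]
choose one with the largest sum. It exists because these vectors form a non-empty bounded polytope. Let $\mathcal D'$ be the face of $\mathcal D$ on which equality holds. Every $t\in T'$ occurs in a side of a pump with vector in $\mathcal D'$. Otherwise all generators of $\mathcal D$ that involve $t$ would satisfy the inequality strictly, and $\lambda_t$ could be increased.

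Draw an arc $s\to t$ on $T'$ if some pump at $s$ with vector in $\mathcal D'$ has $t$ in a side. Every letter has an incoming arc. A strongly connected component without incoming arcs from outside forms a good pair with $\mathcal D'$, so it is all of $T'$. Hence for every $s\in T'$ we can choose a pump $s\der x_ssy_s$ with vector in $\mathcal D'$ and with at least two letters of $T'$ in $x_ssy_s$. Let $g(s)$ be the leftmost of these letters.

Take $t_1$ on a cycle of $g$. Starting from $t_1$, apply the chosen pumps to the leftmost letter of $T'$, once around the cycle. This gives a pump $t_1\der xt_1y$ with vector in $\mathcal D'$, where $y$ contains a letter of $T'$ and $x$ does not. Then $[x]\in\mathcal D'$, so $|x|=\sum_{t\in T'}\lambda_t[x]_t=0$.\qed
\end{proof}

\begin{theorem}\label{thm:chain}
Every regular expansive inverse-free RBox has a transitive chain.
\end{theorem}

\begin{proof}
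For each value that $h$ takes on factors, pick a factor with that value, and join these into a factor $\sigma_0$. The values of all factors containing $\sigma_0$ generate the same two-sided ideal of $M$. Joining many copies of $\sigma_0$ and applying Ramsey's theorem, we find a factor $\sigma$ that contains $\sigma_0$ and whose value $e$ is idempotent. If $\sigma z\sigma$ is a factor, its value lies in $eMe$ and generates the same ideal as $e$. In a finite monoid such an element belongs to the group of units of $eMe$~\cite{Pin}, so one of its powers is $e$.

By Lemma~\ref{lem:left} there are words $\alpha,\beta,c,d$ with $t_1\der t_1\alpha\sigma c$ and $t_2\der d\sigma\beta t_2$. By joining we obtain factors $p_1=\sigma j_1t_1\alpha\sigma$ and $p_2=\sigma\beta t_2j_2\sigma$. Choose $m\geq1$ with $h(p_1^m)=h(p_2^m)=e$. Since $h$ recognizes $L_{t_1}$ and $L_{t_2}$,
\[ t_1\der t_1\alpha\sigma\,p_2^m\,\sigma c\qquad\text{and}\qquad t_2\der d\sigma\,p_1^m\,\sigma\beta t_2. \]
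With $z=\sigma c\alpha\sigma\,\sigma\beta d\sigma$ this gives $p_1p_2\der p_1p_2^m\,z\,p_1^mp_2$. Let $\pi=p_1p_2^m\,z\,p_1^{m-1}$. Rewriting its prefix $p_1p_2$ yields
\[ \pi\der p_1p_2^m\,z\,p_1^m\,p_2^m\,z\,p_1^{m-1}=\pi\pi. \tag*{\qed} \]
\end{proof}

For a single transitive role, the property used in the next proof is due to Dawar and Otto~\cite{DO}.

\begin{theorem}\label{thm:fail}
If a regular inverse-free RBox has a transitive chain and $\Phi\subseteq\{O,U\}$, then statement (2) of Theorem~\ref{thm:main} fails.
\end{theorem}

\begin{proof}
Let $\pi$ be a transitive chain. The role $\rho=\pi\circ A?\circ\pi\circ(\lnot A)?$ is first-order definable and transitive in all models of $\R$. On finite models, $\varphi=\exists y\,(\rho(a,y)\land\rho(y,y))$ therefore says that an infinite $\rho$-path starts at $a$. This is invariant for bisimulation.

Suppose $\varphi$ is equivalent to $C(a)$ with $C$ in $\LP$. Take elements $x_0,\dots,x_{2k}$ and join each to the next by a fresh path labelled $\pi$. Let $a$ denote $x_0$, let $A$ consist of the $x_i$ with $i$ odd, and let $\I$ be the closure. Its only cycles are loops, so $\varphi$ is false in $\I$. Apply Lemma~\ref{lem:filt} to $C$, treating $\{a\}$ as a concept name. The extension of that name in $K$ is again a singleton, and $C(a)$ is false in $K$. For large $k$, two elements $x_i$ with even indices have the same image. Then $K$ has a $\rho$-cycle reachable from $a$, so $\varphi$ is true in $K$, a contradiction.\qed
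\end{proof}

\section{Non-Expansive RBoxes}\label{sec:pos}

\begin{theorem}\label{thm:graphs}
Let $\R$ be a regular non-expansive inverse-free RBox. Let $\varphi$ be a first-order sentence without individual names that is invariant for global bisimulation over the finite models of $\R$. Then there is $n$ such that $\equiv_n$-equivalent finite models of $\R$ agree on $\varphi$.
\end{theorem}

The proof occupies Sections~\ref{sec:stacks}--\ref{sec:finish}. It is by induction on $|\Sigma_R|$, simultaneously for all $\Sigma_C$. Without role names, $\equiv_0$ is global bisimilarity.

For the induction step, let $T$ be a component on which no role outside $T$ depends. The other roles are called \emph{lower}. The axioms for them form a regular non-expansive RBox $\R'$, whose finite models are called \emph{lower models}. As $\R$ is not expansive, a word of $L_r$ contains at most one letter of $T$, and none if $r$ is lower.

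For a graph $G$, let $F(G)$ be the truth value of $\varphi$ in $\cl(G)$. The function $F$ is invariant for global bisimulation over all graphs. It is MSO-definable because $\R$ is regular. We shall expand graphs by auxiliary concept names. These are ignored by $F$ but count for $\equiv_n$. On lower models, $\equiv_n$ refers to the lower roles only.

\subsection{Stacks}\label{sec:stacks}

\begin{definition}[Stack]\em
Let $X$ and $B$ be disjoint graphs, where $X$ may be empty. Let $E$ be a set of edges $(x,t,y)$ with $x$ in $X$, $t\in T$ and $y$ in $B$. The \emph{stack} $X\st_EB$ is $X\uplus B$ with these edges added, and $B$ is its \emph{base}. By $\overline E$ we denote the set of edges from $X$ to $B$ in $\cl(X\st_EB)$. The set $E$ is \emph{closed} if $\overline E=E$. A \emph{rectangle} is a set of the form $A\times\{t\}\times S$.
\end{definition}

Replacing $E$ by $\overline E$ does not change $F$. A path from $X$ to $B$ uses exactly one edge of $E$, so $\overline{E\cup E'}=\overline E\cup\overline{E'}$. If such a path contributes to $\overline E$, all its other edges are lower. Hence closedness does not depend on the $T$-edges inside $X$ or $B$. If $E$ is a rectangle, then $\overline E$ is a union of at most $|T||M|^2$ rectangles: classify the paths by the values of $h$ before and after the crossing edge.

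\begin{definition}[Harmless Equivalence]\em
Let $\sim$ be an equivalence relation on $B$. Sets $E$ and $E'$ are \emph{$\sim$-matched} if for every edge $(x,t,y)$ of one there is an edge $(x,t,y')$ of the other with $y\sim y'$. The relation $\sim$ is \emph{harmless} on $B$ if $F(X\st_EB)=F(X\st_{E'}B)$ for all $X$ and all closed $\sim$-matched $E,E'$.
\end{definition}

Our main task is to show that some $\equiv_N$ is harmless on all finite models of $\R$. We start from a different equivalence. Let $\tau(y)$ be the MSO theory of $(B,y)$ over $\Sigma_C$, up to the quantifier rank of $F$. It takes values in a fixed finite set $\Theta$. We say \emph{$\tau$-matched} for the relation $\tau(y)=\tau(y')$.

\begin{lemma}\label{lem:types}
If $E$ and $E'$ are $\tau$-matched, then $F(X\st_EB)=F(X\st_{E'}B)$.
\end{lemma}

\begin{proof}
It suffices to show that $(x,t,y')$ can be added to $E$ when $(x,t,y)\in E$ and $\tau(y)=\tau(y')$. Attach a fresh copy of $(B,y)$ to $x$ by a $t$-edge. The result is globally bisimilar to $X\st_EB$. By composition, this copy can be replaced by a copy of $(B,y')$. The new graph is globally bisimilar to the stack with $(x,t,y')$ added.\qed
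\end{proof}

\begin{lemma}\label{lem:bounded}
There is $k_0$ such that, whenever an equivalence relation $\sim$ is not harmless on a graph $B$, this is witnessed by sets $E,E'$ that are unions of at most $k_0$ rectangles.
\end{lemma}

\begin{proof}
Take any witness $X,E,E'$ and write $F(E)$ for $F(X\st_EB)$. We may assume $F(E)\neq F(E\cup E')$. Adding the edges of $E'$ one at a time, we find $E_0\supseteq E$ and $e\in E'$ with $F(E_0)\neq F(E_0\cup\{e\})$. Let
\[ E_1=\{(x,t,y')\mid (x,t,y)\in E_0\text{ for some $y$ with }\tau(y)=\tau(y')\}. \]
This is a union of at most $|T||\Theta|$ rectangles. By Lemma~\ref{lem:types}, $F(E_1)\neq F(E_1\cup\{e\})$. So $F$ differs on the closed sets $\overline{E_1}$ and $\overline{E_1}\cup\overline{\{e\}}$, which are unions of boundedly many rectangles. They are $\sim$-matched because $\overline{\{e\}}\subseteq E'$ and $E\subseteq\overline{E_1}$.\qed
\end{proof}

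A \emph{top of width $k$} is a graph $X$ with subsets $A_1,\dots,A_k$ and roles $t_1,\dots,t_k\in T$. If $B$ interprets concept names $S_1,\dots,S_k$, called \emph{marks}, then $X\st B$ is the stack with the edges $\bigcup_iA_i\times\{t_i\}\times S_i^B$. We say that $B$ \emph{fits} $X$ if this set is closed.

\subsection{Locality}

For a possibly empty graph $D$, let $F_D(G)=F(G\uplus D)$. The next lemma passes from changing the edges between the two levels of a stack to changing all $T$-edges of a graph.

\begin{definition}[Substitution]\em
Let $G$ and $H$ be finite models of $\R$ that differ only in their sets $T^G$ and $T^H$ of $T$-edges. Let $B$ be a copy of their common reduct without $T$-edges. We read $T^G$ and $T^H$ also as sets of edges from $B$ to $H$. We write $G\preceq_DH$ if
\[ F_D(Y\st_{T^G}H)=F_D(Y\st_{T^H}H)\qquad\text{for every stack }Y=X\st_EB. \]
The index is omitted if $D$ is empty.
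\end{definition}

Both edge sets in this definition are closed. Indeed, a path from $X$ to $H$ has two $T$-edges, so only paths starting in $B$ matter, and $G$ and $H$ are models of $\R$. Hence $G\preceq H$ whenever $T^G$ and $T^H$ are matched for a relation that is harmless on $H$.

\begin{lemma}\label{lem:local}
If $G\preceq_DH$, then $F_D((X\st_EG)\uplus H)=F_D(X\st_EH)$ for all $X$ and $E$.
\end{lemma}

\begin{proof}
Let $G_j[H]$ consist of a sequence of $j$ copies of $B$ followed by $H$, each member being joined to the next by the edges $T^G$. As a base, it is entered at its first member. By hypothesis, the last connection can be changed to $T^H$. After that, the last copy of $B$ can be folded onto $H$ by a global bisimulation. By induction on $j$,
\begin{equation}\label{eq:strip}
F_D(X\st_EG_j[H])=F_D(X\st_EH)\qquad\text{for all }X,E,j.
\end{equation}
Additional disjoint summands are allowed here, since they can be counted as part of $X$. Let $G_j^\circ$ be a ring of $j$ copies of $B$ joined by $T^G$. Both $G_j^\circ$ and $G_j[G]$ are globally bisimilar to $G$.

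In the closures of these graphs, edges join only equal or consecutive copies. Suppose we cut two connections that are far from all ends, and reconnect them crosswise. This preserves the isomorphism type of every neighbourhood of a given radius in the closure. By Hanf locality it preserves $F_D$ when $j$ is large. Together with (\ref{eq:strip}) we obtain
\begin{align*}
F_D((X\st_EG)\uplus H)&=F_D((X\st_EG_j[G])\uplus G_j[H])\\
&=F_D((X\st_EG_j[H])\uplus G_j[G])=F_D(W\uplus G),
\end{align*}
where $W=X\st_EH$. Now $W$ is globally bisimilar to $W\uplus H$, and the same reconnection inserts a ring into a sequence. Therefore
\[ F_D(W\uplus G)=F_D(W\uplus G_j[H]\uplus G_j^\circ)=F_D(W\uplus G_{2j}[H])=F_D(W). \tag*{\qed} \]
\end{proof}

\subsection{Templates}

To use the induction hypothesis, we define the roles of $T$ from concept names.

\begin{definition}[Template]\em
A \emph{template} is a finite model $J$ of $\R$. A \emph{$J$-colouring} of a lower model $B$ is a homomorphism $c$ from $B$ to $J$, recorded by one fresh concept name for each element of $J$. By $B^J$ we denote $B$ with
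\[ t^{B^J}=\{(x,y)\mid (c(x),c(y))\in t^J\}\qquad\text{for }t\in T. \]
For a finite model $G$ of $\R$ with a homomorphism $c$ to $J$, we obtain $G^J$ in this way from its lower reduct. The homomorphism is \emph{$n$-faithful} if $x\equiv_nc(x)$ for all $x$, over the concept names of $J$.
\end{definition}

Clearly $B^J$ is a model of $\R$, and $G^J$ contains all edges of $G$. By Lemma~\ref{lem:filt}, every finite model of $\R$ has an $n$-faithful homomorphism to a template from a finite list. This list depends only on $n$, $\R$ and the signature.

\begin{lemma}\label{lem:faithful}
Let $c:G\to J$ be $(n+1)$-faithful.
\begin{enumerate}
\item The $T$-edges of $G$ and of $G^J$ are matched for the relation $\equiv_n$ of $G$, taken over the concept names of $J$.
\item The map $c:G^J\to J$ is $(n+1)$-faithful.
\item If $K\equiv_{n+1}G$, colours included, then the colours of $K$ define an $(n+1)$-faithful homomorphism to $J$.
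\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x,t,y)$ be an edge of $G^J$, and let $C$ define the $\equiv_n$-class of $y$ in $G$. Then $c(x)$ satisfies $\exists t.C$, and hence so does $x$ in $G$. The second assertion follows by induction on concepts, using the homomorphisms $G\to G^J\to J$. For the third, every element of $K$ shares its colour, the colours of its successors and its $\equiv_{n+1}$-class with an element of $G$.\qed
\end{proof}

\begin{lemma}\label{lem:ih}
For every template $J$ and every $k$ there is $n\geq1$ with the following property. Let $X$ be a top of width $k$, and let $B\equiv_nB'$ be $J$-coloured lower models with marks. If $B$ fits $X$, then so does $B'$, and $F(X\st B^J)=F(X\st B'^J)$.
\end{lemma}

\begin{proof}
We may assume $X=\cl(X)$. Then $B$ fits $X$ iff $X\st B^J$ is a model of $\R$, and in that case $F(X\st B^J)$ is the value of $\varphi$ in this stack. Let $q$ bound the quantifier ranks of $\varphi$ and of the axioms of $\R$. By composition, tops with the same roles $t_i$ and the same first-order theory of rank $q$ are interchangeable. So only finitely many tops need be considered, and we fix one.

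That $B$ fits $X$ is a finite conjunction of inclusions $S\sqsubseteq\forall v.S'$, where $S,S'$ are unions of marks and $v$ is a word of lower roles taken from an axiom. This condition and the condition of being $J$-coloured are first-order in $B$ and invariant for global bisimulation. The truth of $\varphi$ in $X\st B^J$ is also first-order in $B$. A global bisimulation between $B$ and $B'$ that respects colours and marks extends, by the identity on $X$, to a global bisimulation between the stacks. Hence the conjunction of the three conditions is invariant too. Apply the induction hypothesis for $\R'$ to this conjunction and to the conjunction of the first two conditions.\qed
\end{proof}

\begin{lemma}\label{lem:coloured}
For every template $J$ there is $N_J$ such that, for every $J$-coloured lower model $B$, the relation $\equiv_{N_J}$ of $B$ is harmless on $B^J$.
\end{lemma}

\begin{proof}
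Otherwise take a counterexample $B_N$ for every $N$, with a witness as in Lemma~\ref{lem:bounded}. Mark the target sets of its rectangles. The witness then consists of two tops $X_N,X_N'$ of width $2k_0$ on the same graph. Both are fitted by $B_N$, and $F(X_N\st B_N^J)\neq F(X_N'\st B_N^J)$.

For an element $x$ of the top and $t\in T$, the $t$-successors of $x$ in the base form a union of marks in each of the two stacks. Let $\mathcal P$ consist of all these pairs of unions, in both orders. Passing to a subsequence, we may assume that $\mathcal P$ does not depend on $N$. Let $\Sigma_0$ consist of $\Sigma_C$ and the colours. Since the edge sets are matched, Lemma~\ref{lem:limit} applies to $\R'$. With $n$ from Lemma~\ref{lem:ih}, it yields a lower model $B\equiv_nB_N$ for some $N$. Thus $B$ is $J$-coloured and $F(X_N\st B^J)\neq F(X_N'\st B^J)$. But $\Sigma_0$-bisimilarity on $B$, together with the identity on the top, is a global $\Sigma_C$-bisimulation between these stacks. This is a contradiction.\qed
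\end{proof}

\subsection{Removing the Colours}\label{sec:finish}

The next lemma says that a model which imitates the colours of $D$ locally can replace $D$ as a base, provided that a copy of $D$ is kept.

\begin{lemma}\label{lem:sound}
For every $k$ there are $n$ and a finite set of concept names by which every finite model $D$ of $\R$ can be expanded so that the following holds. Let $D$ be further expanded by marks fitting a top $X$ of width $k$, and let $K\equiv_nD$ be a finite model of $\R$. Then $F_D(X\st K)=F(X\st D)$.
\end{lemma}

\begin{proof}
We expand $D$ three times. First record $\tau$ by concept names. Next record a $1$-faithful homomorphism from this expansion to a template $J$. Finally record an $(N_J+1)$-faithful homomorphism from the second expansion to a template $J'$. The templates come from finite lists. So we can choose $n$, independently of $D$, greater than $N_J$ and large enough for Lemma~\ref{lem:ih} with $J$ and the widths $0$, $k$, $|T||J|$ and $|T||J'|$.

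By Lemmas~\ref{lem:faithful}(1) and~\ref{lem:types}, $D^J\preceq D$. Let $Y$ be a top of one of the above widths that is fitted by $D$, with marks that are unions of concept names of $D$. Lemma~\ref{lem:ih}, with a copy of $D$ counted as part of the top, and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:transfer}
F_D(Y\st K^J)=F_D(Y\st D^J)=F(Y\st D).
\end{equation}

We claim that $K\preceq_DK^J$. By Lemma~\ref{lem:faithful}(3), the colours of $K$ define homomorphisms to $J$ and $J'$ that are as faithful as those of $D$. Let $Y$ be a stack whose base $B$ is a copy of the lower reduct of $K$. For any base with $J$-colours, let $E_J$ consist of all $(x,t,y)$ with $x$ in $B$, $t\in T$ and $y$ in that base, such that $J$ has a $t$-edge from the colour of $x$ to that of $y$. Define $E_{J'}$ likewise. For the bases $K^J$ and $D$ these sets are closed, because the templates are models of $\R$. They are unions of $|T||J|$ and $|T||J'|$ rectangles, respectively. We have
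\begin{align*}
F_D(Y\st_{T^K}K^J)&=F_D(Y\st_{E_{J'}}K^J)=F(Y\st_{E_{J'}}D)\\
&=F(Y\st_{E_J}D)=F_D(Y\st_{E_J}K^J).
\end{align*}
The first equality follows from Lemma~\ref{lem:faithful}(1) for $K\to J'$ and Lemma~\ref{lem:coloured}. The second and fourth are instances of (\ref{eq:transfer}). For the third, every $x$ in $B$ has the same colours as some $x_0$ in $D$. Its successors under $E_J$ and $E_{J'}$ are those of $x_0$ in $D^J$ and $D^{J'}$. By Lemma~\ref{lem:faithful}(1), both realize, role by role, the same values of $\tau$ as the successors of $x_0$ in $D$. So Lemma~\ref{lem:types} applies. Over the base $K^J$, the set $E_J$ is $T^{K^J}$, and the claim follows.

Lemma~\ref{lem:local} now gives $F_D((X\st K)\uplus K^J)=F_D(X\st K^J)$. By (\ref{eq:transfer}) with width $0$, the left side is $F((X\st K)\uplus D)$. By (\ref{eq:transfer}) with width $k$, the right side is $F(X\st D)$.\qed
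\end{proof}

\begin{lemma}\label{lem:key}
There is $N_0$ such that $\equiv_{N_0}$, taken over $\Sigma_C$ and all roles, is harmless on every finite model of $\R$.
\end{lemma}

\begin{proof}
Otherwise take a counterexample $D_N$ for every $N$. Choose marks, tops $X_N,X_N'$ and pairs $\mathcal P$ as in the proof of Lemma~\ref{lem:coloured}. Expand $D_N$ and choose $n$ according to Lemma~\ref{lem:sound} with $k=2k_0$. Lemma~\ref{lem:limit}, applied to $\R$ and $\Sigma_0=\Sigma_C$, yields $N$ and a finite model $K\equiv_nD_N$ such that $X_N\st K$ and $X_N'\st K$ are globally $\Sigma_C$-bisimilar. Hence
\[ F(X_N\st D_N)=F_{D_N}(X_N\st K)=F_{D_N}(X_N'\st K)=F(X_N'\st D_N), \]
contrary to the choice of the tops.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:graphs}]
Let $G$ be a finite model of $\R$ with an $(N_0+1)$-faithful homomorphism to a template $J$ over $\Sigma_C$. By Lemma~\ref{lem:faithful}, the relation $\equiv_{N_0}$ is the same in $G$ and in $G^J$, and their $T$-edges are matched for it. By Lemma~\ref{lem:key}, $G\preceq G^J$ and $G^J\preceq G$. Lemma~\ref{lem:local} with empty $X$ gives
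\begin{equation}\label{eq:blur}
F(G)=F(G\uplus G^J)=F(G^J).
\end{equation}
Colour every finite model of $\R$ by such a homomorphism, with $J$ from a finite list. Choose $n>N_0$ large enough for Lemma~\ref{lem:ih} with these templates and width $0$. If a finite model $K$ of $\R$ is $\equiv_n$-equivalent to the coloured model $G$, then Lemma~\ref{lem:faithful}(3), Lemma~\ref{lem:ih} and (\ref{eq:blur}) give
\begin{equation}\label{eq:proj}
F(K)=F(K^J)=F(G^J)=F(G).
\end{equation}

Suppose the theorem fails. For every $N$ take finite models $G_N\equiv_NG_N'$ that disagree on $\varphi$. Colour them, and form their disjoint union with a concept name for each summand. Apply Lemma~\ref{lem:limit} with $\Sigma_0=\Sigma_C$ and the two pairs formed by these names. As $n\geq1$, the result is a disjoint union of finite models $K\equiv_nG_N$ and $K'\equiv_nG_N'$. They are globally $\Sigma_C$-bisimilar, but by (\ref{eq:proj}) they disagree on $\varphi$. This is a contradiction.\qed
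\end{proof}

\subsection{Individual Names}

\begin{theorem}\label{thm:names}
If a regular inverse-free RBox is not expansive and $\Phi\subseteq\{O,U\}$, then statement (1) of Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
Let $\varphi$ be invariant for $\LP$-bisimulation, and hence for $\mathcal L_{OU}$-bisimulation, over the finite models of $\R$. We encode a finite model $\I$ as a graph $\I^\sharp$ with new concept names $N_a$, $P_{m,a}$ and $P'_{a,m}$ for $a\in\Sigma_I$ and $m\in M$. Here $N_a$ is $\{a^\I\}$. The name $P_{m,a}$ holds at the elements that have a path of $h$-value $m$ to $a^\I$, and $P'_{a,m}$ holds at those that have such a path from $a^\I$.

For any finite model $G$ of $\R$ with these names, let $r^\Box$ be the union of the sets $P_{m,a}\times P'_{a,m'}$ with $mm'\in h(L_r)$. Call $G$ \emph{proper} if:
\begin{itemize}
\item each $N_a$ is non-empty and contained in $P_{1,a}\cap P'_{a,1}$, and its elements agree on all concept names;
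\item for $(x,y)\in r^G\cup r^\Box$, $y\in P_{m,a}$ implies $x\in P_{h(r)m,a}$, and $x\in P'_{a,m}$ implies $y\in P'_{a,mh(r)}$.
\end{itemize}
Properness is first-order and invariant for global bisimulation. For proper $G$, obtain an interpretation $G^\flat$ by adding $r^\Box$ to each $r$ and collapsing each $N_a$ to an element named $a$.

We check that $G^\flat$ validates every axiom $w\sqsubseteq r$ of $\R$. A path labelled $w$ that contains no named element and no added edge is a path of $G$. For any other such path, properness propagates the names $P$ to its start and the names $P'$ to its end, so that its endpoints are in $r^\Box$.

A global bisimulation between proper graphs $G_1,G_2$ induces an $\mathcal L_{OU}$-bisimulation between $G_1^\flat$ and $G_2^\flat$. The truth of $\varphi$ in $G^\flat$ is first-order in $G$. By Theorem~\ref{thm:graphs}, there is $n\geq1$ such that $\equiv_n$ preserves properness and, on proper graphs, the value of $\varphi$ in $G^\flat$. If all $N_a$ are singletons and $r^\Box\subseteq r^G$ for all $r$, then $G^\flat$ is just $G$ with names assigned. In particular, $\I^\sharp$ is proper and gives back $\I$.

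Suppose $\varphi$ is not equivalent to a Boolean combination of assertions in $\ALC_\Phi$. Let $\Sigma_0$ consist of $\Sigma_C$ and, if $O\in\Phi$, the names $N_a$. For every $N$ there are finite models $\I_N,\I_N'$ that disagree on $\varphi$ although, over $\Sigma_0$, we have $a^{\I_N}\equiv_Na^{\I_N'}$ for all $a$, and also $\I_N\equiv_N\I_N'$ if $U\in\Phi$. Apply Lemma~\ref{lem:limit} to the disjoint unions of their encodings, with a concept name for each summand. The pairs in $\mathcal P$ are the two copies of each $N_a$ and, if $U\in\Phi$, the two summands in both orders. We obtain proper graphs $K,K'$ such that $K^\flat$ and $K'^\flat$ disagree on $\varphi$. By the last part of that lemma, ${}^\flat$ only assigns names in them. Hence $\Sigma_0$-bisimilarity is an $\LP$-bisimulation between $K^\flat$ and $K'^\flat$, a contradiction.\qed
\end{proof}

\section{Applications}\label{sec:apps}

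\subsection{OWL~2 and TBoxes}

Condition (4) of Theorem~\ref{thm:main} can be tested in linear time by computing strongly connected components. It is even simpler for $\mathcal{SROIQ}$~\cite{HKS}. There, in the absence of inverse roles, the role names are strictly ordered, and every role inclusion has one of the forms $rr\sqsubseteq r$, $w\sqsubseteq r$, $rw\sqsubseteq r$ or $wr\sqsubseteq r$, where $w$ consists of roles smaller than $r$. Such RBoxes are regular and their components are singletons.

\begin{corollary}
Let $\R$ be an inverse-free $\mathcal{SROIQ}$ role hierarchy and let $\Phi\subseteq\{O,U\}$. Statement (1) of Theorem~\ref{thm:main} holds iff $\R$ contains no axiom $rr\sqsubseteq r$.
\end{corollary}

We also obtain a version for finite models and RBoxes of the characterization of TBoxes in~\cite{LPW}. A sentence is \emph{invariant for disjoint unions} if it holds in $G\uplus G'$ exactly when it holds in both $G$ and $G'$.

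\begin{corollary}
Let $\R$ be a regular inverse-free RBox without transitive chains, and let $\Sigma_I=\emptyset$. Over the finite models of $\R$, a first-order sentence is equivalent to an $\ALC$ TBox iff it is invariant for global bisimulation and for disjoint unions.
\end{corollary}

\begin{proof}
TBoxes have both properties. Conversely, given $\varphi$, take $n$ from Theorem~\ref{thm:graphs}. Let $C_1,\dots,C_k$ define the $\equiv_n$-classes of elements that occur in finite models of $\R$ and $\varphi$. These models validate $\top\sqsubseteq C_1\sqcup\dots\sqcup C_k$. Let $G$ be any finite model of $\R$ that validates this axiom. Some finite disjoint union $G_0$ of models of $\R$ and $\varphi$ realizes all $C_i$. Then $G\uplus G_0\equiv_nG_0$, so $\varphi$ holds in $G\uplus G_0$ and hence in $G$.\qed
\end{proof}

\subsection{Number Restrictions and Local Reflexivity}\label{sec:limits}

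The preservation theorem for RBoxes in~\cite{DN} excludes the features $Q$ and $\Self$. We show that Theorem~\ref{thm:main} must exclude them too. On finite interpretations, $Q$ requires that related elements have their $r$-successors in a bijection contained in the bisimulation. The feature $\Self$ requires that they agree on $\exists r.\Self$ for every $r\in\Sigma_R$.

\begin{example}
Let $\R=\{r\sqsubseteq s\}$ and $\Phi=\{Q\}$. On finite models, $\forall y\,(s(a,y)\to r(a,y))$ says that $a$ has equally many $r$- and $s$-successors, so it is invariant. Join $a$ to $m$ leaves by both roles, and compare this with the model that has one more leaf, joined by $s$ only. No $\ALC_Q$ concept with numbers below $m$ separates the two.
\end{example}

The next proposition also shows that, for expansive RBoxes, the failure need not come from detecting cycles. This contrasts with the case of one transitive role~\cite{DO}. Over the role names $r,s,t_1,t_2$, consider
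\[ \R_0=\{r\sqsubseteq t_i,\ rt_i\sqsubseteq t_i\mid i=1,2\},\qquad \R_1=\{r\sqsubseteq t_i,\ t_it_i\sqsubseteq t_i\mid i=1,2\}. \]
Both are regular, and $\R_0$ is not expansive.

\begin{proposition}
Let $(\R,\Phi)$ be $(\R_0,\{U,\Self\})$ or $(\R_1,\{U\})$. Some first-order sentence is invariant for $\LP$-bisimulation over the finite models of $\R$, but is not equivalent to a Boolean combination of concept assertions in $\ALC_\Phi$, even over the finite acyclic models of $\R$.
\end{proposition}

\begin{proof}
Let $P=\exists(r\circ r^*).A$. Call a finite model \emph{legal} if $t_1$ is irreflexive and no element outside $P$ has a $t_1$-successor and a $t_2$-successor that are both in $A$ and agree on $\exists s.P$. Irreflexivity of $t_1$ is invariant: for $\R_0$ because of $\Self$, and for $\R_1$ because it means that there is no infinite $t_1$-path. Hence legality is invariant.

Let $P'(x)$ be $\exists y\,(A(y)\land t_1(x,y)\land t_2(x,y))$. Always $P\subseteq P'$, and $P=P'$ in legal models. If $t_1$ is irreflexive, then $r$ is acyclic. In that case $P=P'$ is equivalent to
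\[ \forall x\,\bigl(P'(x)\leftrightarrow\exists y\,(r(x,y)\land(A(y)\lor P'(y)))\bigr). \]
So legality is expressed by this sentence together with its own definition, written with $P'$ for $P$. It is therefore first-order.

For every $m$ we build a legal acyclic model of $\R_1$, and hence of $\R_0$, with elements $y\equiv_mz$ of $A$ whose only outgoing edges are $s$-edges, and of which only $y$ satisfies $\exists s.P$. For $m=0$, let $z$ be isolated, attach to $y$ a path labelled $sr$ that ends in $A$, and take the closure.

For the step, add elements $u_i,v_i,w_i$ outside $A$ for $0\leq i\leq m$. Add the $r$-paths $u_m\cdots u_0$, $v_m\cdots v_0\,y$ and $w_m\cdots w_0\,z$. Put
\[ V_i=\{y\}\cup\{u_j,v_j\mid j<i\},\qquad W_i=\{z\}\cup\{u_j,w_j\mid j<i\}. \]
The $t_1$-successors of $u_i$ and $v_i$ are $V_i$, and those of $w_i$ are $V_i\cup W_i$. The $t_2$-successors of $u_i$ and $w_i$ are $W_i$, and those of $v_i$ are $V_i\cup W_i$. The result is a legal acyclic model of $\R_1$. By induction on $i$, $v_i\equiv_mw_i$, and $V_i$ and $W_i$ meet the same $\equiv_m$-classes. By induction on $d\leq m$, all new elements with index at least $d$ are $\equiv_d$-equivalent. Thus $v_m\equiv_mu_m$, while only $v_m$ is in $P$. New elements of $A$ with $s$-edges to $v_m$ and to $u_m$ serve as $y$ and $z$ for $m+1$.

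Finally add an element named $a$, with a $t_1$-edge to $y$ and a $t_2$-edge either to $z$ or to $y$. The first model is legal and the second is not. They are acyclic and $\equiv_m$-equivalent, and so are their named elements. Hence no assertion of depth at most $m$ separates them.\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined the regular inverse-free RBoxes over whose finite models $\ALC$, with or without nominals and the universal role, captures bisimulation-invariant first-order logic.
\begin{itemize}
\item They are exactly the ones without transitive chains, and also exactly the non-expansive ones.
\item For the other regular inverse-free RBoxes, the role constructors of PDL do not suffice either.
\item The criterion does not carry over to number restrictions or to local reflexivity of arbitrary roles.
\end{itemize}

We have not settled the case of inverse roles. Our proof uses the fact that the base of a stack cannot see the top, and inverse roles remove it. Non-regular RBoxes are also not covered. Finally, the proof uses compactness and gives no explicit bound on the depth of the defining concepts.

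\end{document}
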